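\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ind}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Mult}{\operatorname{Multinomial}}
\newcommand{\MHG}{\operatorname{MHG}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Bet}{\operatorname{Beta}}
\newcommand{\dev}{\operatorname{dev}}

\title{Exact Adaptive Batch Simulation for Tabular Reinforcement Learning\\ at a Cost Independent of the Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
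\maketitle

\begin{abstract}
Many reinforcement learning (RL) algorithms keep their policy fixed until the collected data trigger an update. Zhang, Xue, and Zheng (2026) showed that, in a finite-horizon tabular Markov decision process, the aggregate counts of such a batch of at most $m$ episodes can be sampled exactly with $\lceil\log_2m\rceil$ hypergeometric splits, at cost $O(HS^2A\log m)$. We remove the dependence on $m$. For count thresholds, which include every trigger in their applications, one forward and one backward sweep suffice, and the resulting cost $O(HS^2A)$ is optimal. For an arbitrary prefix-monotone trigger, we give a sampler that uses no splits. Its expected number of flow samples and one-dimensional searches is bounded independently of $m$ and of the trigger. For linear triggers its total expected cost is also bounded independently of $m$, which is impossible for black-box triggers. Finally, we simulate count thresholds along a single continuing trajectory at cost $O(S^3+S^2A)$, with no mixing assumption. As consequences, the cost of simulating $K$ episodes of UCB-Advantage drops from order $\log^2K$ to the optimal order $\log K$, and $T$ steps of UCRL2 can be simulated exactly at cost $O(S^4A\log T)$.
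\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms are often studied by simulating them on tabular Markov decision processes (MDPs), with $S$ states, $A$ actions, and horizon $H$. Many of these algorithms change their policy rarely and use the data only through visit and transition counts \citep{jaksch,ucbadv,fedq,fedqadv}. A simulator may then skip the trajectories and sample the counts of a whole batch, called its \emph{Markov flow}.

\citet{zxz} developed this idea into an exact framework. A batch of predetermined size costs $O(HS^2A)$, whatever that size is. Their main theorem concerns \emph{adaptive} batches, which end as soon as a monotone condition on the counts holds. They sample the flow of $m$ candidate episodes and bisect it up to $\lceil\log_2m\rceil$ times to find the endpoint. Each bisection is as expensive as a fresh flow, so the batch costs $O(HS^2A\log m)$. To our knowledge this is the best bound available, even for plain visit-count thresholds. The method also needs independent episodes, which excludes learners that follow one long trajectory. This leaves the following question.
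\begin{center}
\emph{Can a batch with a data-dependent endpoint be simulated exactly\\ at a cost that does not grow with its length?}
\end{center}
We show that it can, by sampling the stopped flow without bisecting a candidate batch.

\textbf{Our contributions.} We give three exact samplers. Costs are measured in the unit-cost model of \citet{zxz}, with the additional primitives listed in Section~\ref{sec:cost}.

\textbf{Optimal simulation of count thresholds.} Suppose the batch ends when some state, state-action, or transition count reaches its threshold. We sample the stopped flow at worst-case cost $O(HS^2A)$, or $O(HS^2)$ for a deterministic policy (Theorem~\ref{thm:sweep}). This matches the size of the output.

\textbf{Arbitrary prefix-monotone triggers.} Under the same hypothesis as \citet{zxz}, we replace the $\lceil\log_2m\rceil$ splits by a number of trials whose expectation is bounded in terms of the MDP and policy alone (Theorem~\ref{thm:general}). A trial consists of one flow sample and one deterministic search along a line. For linear triggers the search has a closed form, so the entire expected cost is $O(1)$ in $m$. The bound is polynomial in the inverse of the smallest occupancy probability, so this gain is asymptotic in $m$. For a black-box trigger, $\log_2m$ trigger evaluations remain necessary (Proposition~\ref{prop:lower}).

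\textbf{Continuing trajectories.} For a single trajectory of a stationary MDP, we sample the counts at the first threshold at worst-case cost $O(S^3+S^2A)$ (Theorem~\ref{thm:cont}). The chain may be reducible, periodic, or arbitrarily slow to mix.

\textbf{Applications.} We remove a logarithmic factor from the simulation cost of every adaptive algorithm treated by \citet{zxz}, and we obtain an exact simulator for UCRL2 with cost logarithmic in the number of steps (Section~\ref{sec:apps}).

\textbf{Technical novelty.} Each sampler rests on one observation. First, when a threshold at a late step shortens the batch, the earlier steps need not be corrected at once: a single backward sweep accounts for all the shortenings. Second, a line of flows in the direction of one episode crosses a monotone boundary at most once, so a proposal only has to find the right line. Third, if every state's remaining transitions are drawn in advance, a degree count identifies a state that cannot end the batch. That state can be eliminated by a random matching.

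\section{Problem Formulation}\label{sec:problem}

\textbf{Episodes as layered chains.} Fix a finite-horizon tabular MDP with deterministic rewards and a Markov policy. The simulator knows the initial distribution and the transition kernels. A \emph{layered chain} is a Markov chain $\omega=(Y_0,\ldots,Y_L)$ on disjoint finite layers $\cY_0=\{o\},\cY_1,\ldots,\cY_L$, with transition probabilities $\kappa(y,y')$. An episode with states $X_h$ and actions $A_h$ is a layered chain with $L=3H+1$ when written as
\[
o,\ X_1,\ (X_1,A_1),\ (X_1,A_1,X_2),\ X_2,\ \ldots,\ X_{H+1}.
\]
Let $\cI$ be the set of nodes and edges that are used with positive probability; all others are discarded. Put $D=|\cI|$. Then $D=O(HS^2A)$, and $D=O(HS^2)$ for a deterministic policy. The chain can be built within the same bounds.

\textbf{Markov flows.} Let $f_\omega\in\{0,1\}^{\cI}$ indicate the nodes and edges of a path $\omega$. Write $\mu=\mathbb Ef_\omega$ and $p=\min_{i\in\cI}\mu(i)$. A \emph{flow} $x$ is a finite sum of vectors $f_\omega$, and $|x|=x(o)$ is its number of episodes. For independent episodes $\omega_j=(Y_{j,0},\ldots,Y_{j,L})$, set $G_j=f_{\omega_1}+\cdots+f_{\omega_j}$. In an MDP, the entries of $G_j$ are exactly the state, state-action, and transition counts at each step.

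By removing one path at a time, one sees that the flows are the nonnegative integer vectors satisfying conservation. This means that a node's entry is the sum over its incoming edges (except at $o$) and the sum over its outgoing edges (except in $\cY_L$). In particular, if $x\le x'$ are flows, so is $x'-x$.

Given the counts up to one layer, the rows of the next table of edge counts are independent multinomials. Drawing them layer by layer is the \emph{forward sampling} of \citet[Theorem 3.1]{zxz}. Multiplying the multinomial probabilities gives
\begin{equation}\label{eq:rho}
\rho(x):=\PP(G_{|x|}=x)=\prod_{y\notin\cY_L}x(y)!\prod_{(y,y')}\frac{\kappa(y,y')^{x(y,y')}}{x(y,y')!}.
\end{equation}
We write $\MHG(c,n)$ for the color counts of $n$ balls drawn without replacement from an urn with color counts $c$. The vector $\one_y$ is the unit vector at $y$, and $|c|$ is the total of a count vector $c$ on one layer.

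\textbf{Adaptive boundaries.} A trigger is a $\{0,1\}$-valued function $g$ of flows with $g(0)=0$. It may depend on the learner's state before the batch. It is \emph{prefix monotone} if $g(G_j)$ is nondecreasing in $j$ along every possible episode sequence. Equivalently, $g(x)\le g(x')$ for all flows $x\le x'$. The boundary is $\tau=\inf\{j\ge1:g(G_j)=1\}$. Given $m\ge1$, the task is to sample $G_{\tau\wedge m}$. This also determines $\ind\{\tau\le m\}=g(G_{\tau\wedge m})$.

\begin{definition}[Threshold and linear triggers]
A \emph{threshold trigger} equals one when $x(y)\ge b(y)$ for some node $y\ne o$, where the values $b(y)\in\{1,2,\ldots,\infty\}$ are given. A \emph{linear trigger} with $J$ constraints equals one when $\langle a_r,x\rangle\ge b_r$ for some $r\le J$, where the vectors $a_r\ge0$ and numbers $b_r>0$ are given.
\end{definition}

Linear triggers include reward budgets and visit counts pooled over steps. For successive batches we assume the \emph{boundary compatibility condition} of \citet{zxz}: the learner's update can be delayed to the end of episode $\tau$ without effect, and it is a function of the previous learner state and $G_\tau$.

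\section{Exact Simulation Framework}

The benchmark is \citet[Theorem 3.5]{zxz}. For any prefix-monotone trigger, it samples $G_{\tau\wedge m}$ with one forward sample and at most $\lceil\log_2m\rceil$ conditional splits, each of cost $O(D)$.

\subsection{Two-Sweep Simulation for Threshold Triggers}

\textbf{Stopping one urn.} Suppose a count vector $c$ on a layer \emph{reaches a threshold}, meaning that $V_c=\{y:c(y)\ge b(y)\}$ is nonempty. The procedure $\textsc{Stop}(c)$ draws independent variables
\[
\xi_y\sim\Bet\bigl(b(y),\,c(y)-b(y)+1\bigr),\qquad y\in V_c,
\]
and lets $z$ be the index of the smallest. It then draws, independently over $y$,
\[
n(y)\sim\Bin\bigl(b(y)-1,\xi_z/\xi_y\bigr)\quad(y\in V_c),\qquad
n(y)\sim\Bin\bigl(c(y),\xi_z\bigr)\quad(y\notin V_c),
\]
and returns $(n,z)$. If the urn is emptied in random order, $z$ represents the first color to reach its threshold, and $n$ represents the counts just before that draw.

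\textbf{The two sweeps.} At layer $\ell$, the forward sweep of Algorithm~\ref{alg:sweep} describes the batch that would result if only the thresholds in layers $1,\ldots,\ell$ were enforced. It stores the position $z_\ell$ of that batch's last episode and the counts $n_\ell$ of its other episodes. When the batch shrinks, earlier tables are left as they are. The backward sweep then thins each table to the final batch.

\begin{algorithm}[ht]
\caption{Two-sweep simulation}\label{alg:sweep}
\begin{algorithmic}[1]
\State $n_0\gets(m-1)\one_o$ and $z_0\gets o$
\For{$\ell=1,\ldots,L$}
\State Draw $B_\ell(y,\cdot)\sim\Mult(n_{\ell-1}(y),\kappa(y,\cdot))$ for each $y\in\cY_{\ell-1}$
\State Draw $z'_\ell\sim\kappa(z_{\ell-1},\cdot)$, and let $c_\ell$ be the column sums of $B_\ell$
\State $(n_\ell,z_\ell)\gets\textsc{Stop}(c_\ell)$ if $c_\ell$ reaches a threshold, and $(c_\ell,z'_\ell)$ otherwise
\EndFor
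\State $\widetilde n_L\gets n_L+\one_{z_L}$
\For{$\ell=L,\ldots,1$}
\If{$|n_{\ell-1}|=|n_L|$}
\State $\widetilde B_\ell\gets B_\ell+\one_{(z_{\ell-1},z'_\ell)}$
\Else
\State Draw $\widetilde B_\ell(\cdot,y)\sim\MHG(B_\ell(\cdot,y),\widetilde n_\ell(y))$ for each $y\in\cY_\ell$
\EndIf
\State Let $\widetilde n_{\ell-1}$ be the row sums of $\widetilde B_\ell$
\EndFor
\State \Return the flow with node entries $(\widetilde n_\ell)$ and edge entries $(\widetilde B_\ell)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact two-sweep simulation]\label{thm:sweep}
For every layered chain, threshold trigger, and $m\ge1$, Algorithm~\ref{alg:sweep} returns a flow with the law of $G_{\tau\wedge m}$. It uses $O(D)$ arithmetic operations and binomial draws, at most one beta draw per node, and at most one hypergeometric draw per edge.
\end{theorem}

The proof is in Appendix~\ref{app:sweep}.

\subsection{Rejection Sampling for Arbitrary Triggers}

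Let $g$ be any prefix-monotone trigger, and let $\cU$ be the set of flows $x$ with $g(x)=1$ or $|x|\ge m$. Call $(x,\omega)$ an \emph{exit pair} if $x$ is a flow outside $\cU$ and $x+f_\omega\in\cU$. A \emph{search} finds the first member of $\cU$, if any, in an explicit nondecreasing sequence of vectors. It involves no randomness.

\textbf{Locating the boundary on average.} Lemma~\ref{lem:ray} constructs flows $0=\Phi(0)\le\Phi(1)\le\cdots$ that satisfy, coordinatewise,
\begin{equation}\label{eq:ray}
j\mu-D\le\Phi(j)\le j\mu.
\end{equation}
For a linear trigger we instead take $\Phi(j)=j\mu$, and extend $\cU$ to nonnegative real vectors by its defining inequalities. One search gives $t=\min\{j:\Phi(j)\in\cU\}$, where $1\le t\le m+D$. Define
\begin{equation}\label{eq:param}
\sigma=\max\Bigl\{\sqrt t,\frac Dp\Bigr\},\quad
\delta=\Bigl\lceil\frac{p^2t}{32L\sigma}\Bigr\rceil,\quad
\Gamma=\frac{420D\sigma}{p\delta},\quad
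q(j)=\tanh\Bigl(\frac p{4\sigma}\Bigr)e^{-p|j-t|/(2\sigma)}.
\end{equation}
Here $q$ is a two-sided geometric distribution on $\mathbb Z$.

\textbf{Tilted proposals.} To cover atypical flows, define for $i\in\cI$ and $\varepsilon\in\{-1,1\}$
\[
\PP_{i,\varepsilon}(\omega)=\frac{\PP(\omega)e^{\varepsilon f_\omega(i)/\sigma}}{\psi_{i,\varepsilon}},\qquad
\psi_{i,\varepsilon}=1-\mu(i)+\mu(i)e^{\varepsilon/\sigma},\qquad
\Lambda(x)=\frac1{2D}\sum_{i,\varepsilon}\frac{e^{\varepsilon x(i)/\sigma}}{\psi_{i,\varepsilon}^{|x|}}.
\]
Each $\PP_{i,\varepsilon}$ is again a layered chain. To get its kernel in $O(D)$ operations, multiply $\kappa$ by $e^{\varepsilon/\sigma}$ on the edge $i$, or on the edges entering the node $i$, and normalize by backward recursion.

\begin{algorithm}[ht]
\caption{One trial, repeated independently until a flow is returned}\label{alg:general}
\begin{algorithmic}[1]
\State Independently draw $\omega\sim\PP$, $j\sim q$, and a uniform pair $(i,\varepsilon)$; fail if $j<0$
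\State Draw the flow $x'$ of $j$ episodes from $\PP_{i,\varepsilon}$ by forward sampling
\State Search for $k\in\{0,\ldots,\delta-1\}$ such that $(x'-kf_\omega,\omega)$ is an exit pair; fail if there is none
\State Set $x\gets x'-kf_\omega$ and $\alpha\gets\rho(x)\big/\bigl(\Gamma\delta\,q(j)\Lambda(x')\rho(x')\bigr)$
\State \Return $x+f_\omega$ with probability $\alpha$; otherwise fail
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact simulation for every prefix-monotone trigger]\label{thm:general}
For every layered chain, prefix-monotone trigger, and $m\ge1$, Algorithm~\ref{alg:general} always has $\alpha\le1$, and the flow it returns has the law of $G_{\tau\wedge m}$. The number of trials is geometric with mean $\Gamma=O(LD/p^3)$, where the implied constant is absolute.
\end{theorem}

The proof is in Appendix~\ref{app:general}.

\subsection{State Elimination for Continuing Trajectories}

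Now consider one trajectory $X_1,A_1,X_2,\ldots$ of a stationary MDP under a stationary policy, from a given initial state. In this setting $G_t$ lists the counts of $s$, $(s,a)$, and $(s,a,s')$ over the first $t$ transitions $(X_j,A_j,X_{j+1})$. Each count has a threshold in $\{1,2,\ldots,\infty\}$, and the state thresholds $b(s)$ are finite. Let $\tau$ be the first $t$ at which $G_t$ reaches a threshold.

\begin{theorem}[Exact simulation of a continuing batch]\label{thm:cont}
For every stationary MDP, stationary policy, and choice of thresholds as above, the pair $\bigl(G_{\tau-1},(X_\tau,A_\tau,X_{\tau+1})\bigr)$ can be sampled exactly with $O(S^3+S^2A)$ arithmetic operations and binomial, hypergeometric, and beta draws. For a deterministic policy the bound is $O(S^3)$.
\end{theorem}

We first draw, for each state, the transitions that it can make before reaching one of its own thresholds. These form a directed multigraph on a vertex set $V$, with $W(u,w)$ edges from $u$ to $w$. The trajectory is then a \emph{random trail}: it repeatedly takes a uniformly chosen unused edge out of its current vertex, and halts when there is none. Algorithm~\ref{alg:trail} samples the table $U$ of used edges and the final vertex $y$. Appendix~\ref{app:cont} gives the reduction and the proof.

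\begin{algorithm}[ht]
\caption{$\textsc{Trail}(V,W,x)$, for a trail starting at $x$}\label{alg:trail}
\begin{algorithmic}[1]
\State If $|V|=1$, \Return $(W,x)$
\State Choose $v$ with $\sum_uW(u,v)+\ind\{v=x\}\le\sum_wW(v,w)$; set $V'\gets V\setminus\{v\}$
\State $\lambda\gets W(v,v)$, \ $c\gets(W(v,w))_{w\in V'}$, \ $d\gets|c|$, \ $x'\gets x$
\State If $x=v$, draw $x'\sim c/d$ and set $c\gets c-\one_{x'}$
\State For each $u\in V'$ in turn, draw $Q(u,\cdot)\sim\MHG(c,W(u,v))$ and set $c\gets c-Q(u,\cdot)$
\State $(U',y)\gets\textsc{Trail}(V',W|_{V'\times V'}+Q,x')$
\State For $u,w\in V'$, draw $\bigl(U(u,w),Q'(u,w)\bigr)\sim\MHG\bigl((W(u,w),Q(u,w)),U'(u,w)\bigr)$
\State For $u\in V'$, set $U(u,v)\gets\sum_wQ'(u,w)$ and $U(v,u)\gets\sum_wQ'(w,u)+\ind\{x=v,\,u=x'\}$
\State $r\gets\sum_{u\in V'}U(v,u)$; draw $\xi\sim\Bet(r,d-r+1)$, with $\xi=0$ if $r=0$
\State Draw $U(v,v)\sim\Bin(\lambda,\xi)$ and \Return $(U,y)$
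\end{algorithmic}
\end{algorithm}

\section{Computational Cost}\label{sec:cost}

\textbf{Computational convention.} As in \citet{zxz}, an arithmetic operation, a binomial draw, and a hypergeometric draw each cost $O(1)$, and the learner's own computation is not counted. We also charge $O(1)$ for a beta draw. Like the other two, it can be generated exactly in real arithmetic in expected time bounded uniformly over its parameters \citep{cheng,devroye}. Theorems~\ref{thm:sweep} and~\ref{thm:cont} need nothing else. For Algorithm~\ref{alg:general} only, we also charge $O(1)$ for evaluating a square root, exponential, logarithm, or log-factorial.

\subsection{Upper Bounds}

\begin{proposition}[Episodic runs]\label{prop:episodic}
Suppose a run of $K$ episodes has at most $B_{\max}$ batches and satisfies the boundary compatibility condition. With threshold triggers, its post-boundary learner states can be sampled with their exact joint law at worst-case cost $O(B_{\max}HS^2A)$, or $O(B_{\max}HS^2)$ if the policies are deterministic. A batch with a linear trigger of $J$ constraints can be sampled at expected cost $O(JHD^2/p^3)$ once its chain is built.
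\end{proposition}

\begin{proof}
For each batch, let $m$ be the number of remaining episodes. Batch endpoints are stopping times, so the learner state and the remaining budget form a Markov chain. Its transitions are determined by the law of $G_{\tau\wedge m}$, which Theorems~\ref{thm:sweep} and~\ref{thm:general} reproduce. A threshold batch costs $O(D)$. For a linear trigger, each search solves $J+1$ linear inequalities in one variable. A trial therefore costs $O(JD)$.
\end{proof}

\begin{proposition}[Continuing runs]\label{prop:cont}
Suppose a run of $T\ge2$ steps has at most $B_{\max}$ batches, each with a stationary policy and count thresholds, possibly infinite. Suppose each update depends only on the previous learner state, the batch counts, and the current state. Then the post-boundary learner states and the counts at step $T$ can be sampled exactly at worst-case cost $O\bigl((B_{\max}+S\log T)(S^3+S^2A)\bigr)$. For deterministic policies the term $S^2A$ can be dropped.
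\end{proposition}

\begin{proof}
When $R\ge1$ steps remain, apply Theorem~\ref{thm:cont} to the residual thresholds of the current batch, with every $b(s)$ capped at $\lceil R/S\rceil$. The call uses at most $S(\lceil R/S\rceil-1)+1\le R$ steps. It ends at a stopping time, so we may restart from its final state. A call that does not finish a batch uses at least $R/S$ steps. Since $T(1-1/S)^k<1$ for $k>S\ln T$, there are at most $1+S\ln T$ such calls.
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}[Optimality]\label{prop:lower}
(i) Listing the nonzero entries of $G_{\tau\wedge m}$ has expected cost $\Omega(HS^2A)$ for some MDP, policy, threshold trigger, and $m$.

(ii) If an exact sampler accesses $g$ only by evaluating it, then for every $m$ some prefix-monotone trigger forces at least $\log_2m$ evaluations in expectation.
\end{proposition}

\begin{proof}
For (i), take all probabilities positive and all thresholds larger than $m$. For large $m$, all $HS^2A$ transition counts are nonzero with probability at least $1/2$.

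For (ii), let $g_k(x)=\ind\{|x|\ge k\}$ for $k=1,\ldots,m$. Given $g_k$, the sampler must return a flow of size $k$ almost surely. For almost every random seed, it is therefore a binary decision tree that separates these $m$ triggers. By Kraft's inequality its average depth over $k$ is at least $\log_2m$. Now average over the seed.
\end{proof}

Thus a total cost independent of $m$ requires some explicit knowledge of the trigger. Theorem~\ref{thm:general} shows that it is enough to be able to perform the searches at such a cost. For a black-box trigger each search takes $O(\log(m+D))$ evaluations by bisection. In that case the theorem removes $m$ from the number of random draws, but it does not improve the running time.

\section{Representative Applications}\label{sec:apps}

\subsection{Online RL: UCB-Advantage}

For UCB-Advantage \citep{ucbadv}, \citet[Section 5.3]{zxz} verify boundary compatibility and show that $B_{\max}=O(H^2SA\log K)$. The policies are deterministic, and the trigger consists of thresholds on state and state-action counts. Proposition~\ref{prop:episodic} therefore improves their simulation cost from
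\[
O(H^3S^3A\log^2K)\qquad\text{to}\qquad O(H^3S^3A\log K).
\]
The order in $K$ is optimal for a simulator that reports every post-boundary state. Indeed, some state-action pair is visited at least $K/(SA)$ times at step $1$. Its stages start at length $H$ and at most double, so it causes at least $\lfloor\log_2(K/(HSA))\rfloor$ boundaries.

\subsection{Federated RL: FedQ-Bernstein and FedQ-Advantage}

The rounds of FedQ-Bernstein \citep{fedq} and FedQ-Advantage \citep{fedqadv} use deterministic policies and end at state-action thresholds. \citet[Appendix G]{zxz} verify compatibility and supply candidate sizes $m$. For single-agent FedQ-Bernstein, Theorem~\ref{thm:sweep} lowers their cost per round from $O(HS^2\log K)$ to $O(HS^2)$.

For FedQ-Advantage with $M$ agents and a budget of $T$ steps per agent, their cost per round is $O(MHS^2\log(1+T/H))$. Ours is $O(MHS^2)$. If the agents stop separately, run Algorithm~\ref{alg:sweep} once for each. If they share an episode clock and stop together, concatenate their $M$ independent episodes into one layered chain. The common stopping rule is a threshold trigger on that chain.

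\subsection{Average-Reward RL: UCRL2}

UCRL2 \citep{jaksch} follows a deterministic stationary policy $\pi$ during a batch. Each state $s$ receives a quota equal to the number of earlier visits to $(s,\pi(s))$, or one if there were none. The batch ends on arrival at a state whose quota is spent. For $T\ge SA$ there are at most $SA\log_2(8T/(SA))$ batches \citep[Proposition 18]{jaksch}.

Follow the proof of Proposition~\ref{prop:cont}, using only state thresholds, equal to the residual quotas plus one. If the last transition of a call would exceed a quota, discard it and end the batch at $X_\tau$. This decision depends only on the path up to $X_\tau$, so restarting remains exact. With deterministic rewards, the update uses the batch only through its counts. Hence $T$ steps of UCRL2 can be simulated exactly at cost $O(S^4A\log T)$, in place of $\Theta(T)$.

\section{Conclusion}

For count thresholds, an adaptive batch costs the same as a predetermined one, up to an absolute constant. Independence of the batch length extends to linear triggers and to continuing trajectories, and, apart from deterministic searches, to every prefix-monotone trigger. Our results are operation counts, and we report no experiments. We do not know whether the dependence on $p$ in Theorem~\ref{thm:general} can be removed while keeping a polynomial bound.

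\appendix
\bigskip
\noindent Appendix~\ref{app:related} reviews earlier work. Appendices~\ref{app:sweep}, \ref{app:general}, and~\ref{app:cont} prove the three theorems and can be read in that order.

\section{Related Work}\label{app:related}

\textbf{Simulation with aggregate counts.} The problem, forward sampling, hypergeometric thinning of flows, and the compatibility arguments for the episodic learners are from \citet{zxz}. Formula~\eqref{eq:rho} is the chain case of the count distribution in collective graphical models \citep{cgm}. \citet{chen} aggregate a predetermined number of runs of a sampler through binomial draws. \citet{pop} batch the interactions of population protocols by hypergeometric sampling of a random matching, the device used for the table $Q$ in Algorithm~\ref{alg:trail}.

\textbf{Urns and rejection sampling.} Embedding an urn in continuous time and drawing order statistics as beta variables are classical techniques \citep{holst,devroye}, and we claim no novelty for $\textsc{Stop}$. Our contribution in Theorem~\ref{thm:sweep} is to combine dependent urns across layers in linear time. Solving for one coordinate and correcting by rejection is the ``deterministic second half'' method \citep{pdc,dsh}. Mixtures of exponential tilts are standard in importance sampling \citep{tilt}. Theorem~\ref{thm:general} combines these two ideas with an envelope that holds for all monotone boundaries.

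\textbf{Stacks and state elimination.} Representing a chain by stacks of random instructions is a standard device \citep{df,wilson}. Kinetic path sampling \citep{kps} eliminates states and then restores them in reverse order to sample transition counts up to absorption in a fixed set. Algorithm~\ref{alg:trail} has the same two-phase form. Our stopping rule, however, depends on the accumulated counts, so we eliminate in a sampled multigraph, in an order dictated by its degrees. \citet{arrival} give a polynomial-time algorithm for the deterministic analogue ARRIVAL, where the stacks repeat explicitly listed patterns. Our stacks are random and are never listed.

\section{Proof of Theorem~\ref{thm:sweep}}\label{app:sweep}

\begin{lemma}[One urn]\label{lem:urn}
Suppose $c$ reaches a threshold, and order the balls of an urn with counts $c$ uniformly at random. Let $z$ be the color of the first ball that brings a count to its threshold, and let $n$ count the balls before it. Then $(n,z)$ has the law of $\textsc{Stop}(c)$.
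\end{lemma}

\begin{proof}
Order the balls by independent uniform marks in $[0,1]$. For $y\in V_c$, the $b(y)$-th smallest mark $\xi_y$ of color $y$ has the stated beta law, and different colors are independent. The first threshold is reached at mark $\xi_z$. Given all the $\xi_y$, the $b(y)-1$ smaller marks of a color $y\in V_c$ are distributed as an independent uniform sample from $[0,\xi_y]$. The marks of colors outside $V_c$ remain uniform on $[0,1]$. Counting the marks below $\xi_z$ gives the stated binomials.
\end{proof}

We now define the variables of the algorithm in terms of $m$ true episodes. Put $\tau_0=m$ and
\[
\tau_\ell=\tau_{\ell-1}\wedge\inf\{j:G_j(y)\ge b(y)\text{ for some }y\in\cY_\ell\},
\]
so that $\tau_L=\tau\wedge m$. Let $B_\ell$ count the edges $(Y_{j,\ell-1},Y_{j,\ell})$ over $j<\tau_{\ell-1}$, and let $z'_\ell=Y_{\tau_{\ell-1},\ell}$. Let $n_\ell$ count the nodes $Y_{j,\ell}$ over $j<\tau_\ell$, and let $z_\ell=Y_{\tau_\ell,\ell}$. The \emph{record} up to layer $\ell$ is $R_\ell=(B_i,z'_i,n_i,z_i)_{1\le i\le\ell}$.

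\begin{lemma}[Record events]\label{lem:record}
Fix a value $r=(B_i,z'_i,n_i,z_i)_{i\le\ell}$ that $R_\ell$ takes with positive probability. Put $t_0=m$ and $t_i=|n_i|+1$. Then $R_\ell=r$ if and only if the following hold for $1\le i\le\ell$:
\begin{itemize}
\item[$(a_i)$] the edges $(Y_{j,i-1},Y_{j,i})$ with $j<t_{i-1}$ have counts $B_i$, and $Y_{t_{i-1},i}=z'_i$;
\item[$(b_i)$] the nodes $Y_{j,i}$ with $j<t_i$ have counts $n_i$, and $Y_{t_i,i}=z_i$.
\end{itemize}
This event depends only on layers $0,\ldots,\ell$. It is invariant under permutations of the segments $(Y_{j,0},\ldots,Y_{j,\ell})$ with $j<t_\ell$.
\end{lemma}

\begin{proof}
If $R_\ell=r$, then $\tau_i=t_i$ for all $i\le\ell$, and the conditions hold by definition.

Conversely, suppose they hold. Since $r$ is attainable, $t_i\le t_{i-1}$ and $n_i$ reaches no threshold. Moreover, either $t_i=t_{i-1}$ or $n_i+\one_{z_i}$ reaches a threshold. Counts are nondecreasing in $j$, so $(b_i)$ and $\tau_{i-1}=t_{i-1}$ together force $\tau_i=t_i$. By induction this holds for all $i\le\ell$, and therefore $R_\ell=r$.

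Finally, a permutation of the indices $j<t_\ell$ preserves each set $\{j:j<t_i\}$ and fixes each $t_i$, for $0\le i\le\ell$.
\end{proof}

\begin{lemma}[Forward sweep]\label{lem:forward}
The forward sweep generates the law of $R_L$.
\end{lemma}

\begin{proof}
Condition on a value of $R_{\ell-1}$. Given also layers $0,\ldots,\ell-1$ of all episodes, the nodes $Y_{j,\ell}$ are independent with laws $\kappa(Y_{j,\ell-1},\cdot)$. Hence $z'_\ell$ and the rows of $B_\ell$ are independent, with the laws used in the algorithm. These laws depend only on $(n_{\ell-1},z_{\ell-1})$, so they also hold given $R_{\ell-1}$ alone.

Now condition on $(B_\ell,z'_\ell)$ as well. If $c_\ell$ reaches no threshold, then $\tau_\ell=\tau_{\ell-1}$ and $(n_\ell,z_\ell)=(c_\ell,z'_\ell)$. Otherwise $\tau_\ell<t_{\ell-1}$. The conditioning event is the intersection of the record event and $(a_\ell)$. By Lemma~\ref{lem:record}, it is invariant under permutations of the i.i.d.\ episodes with $j<t_{\ell-1}$. Thus $(Y_{j,\ell})_{j<t_{\ell-1}}$ is a uniform arrangement with counts $c_\ell$, and Lemma~\ref{lem:urn} applies.
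\end{proof}

Let $\widetilde n_\ell$ and $\widetilde B_\ell$ be the true node and edge counts over the episodes $j\le\tau_L$.

\begin{lemma}[Backward sweep]\label{lem:backward}
Given $R_L$ and $\widetilde B_{\ell+1},\ldots,\widetilde B_L$, the table $\widetilde B_\ell$ has the law used in Algorithm~\ref{alg:sweep}.
\end{lemma}

\begin{proof}
The conditioning determines $\widetilde n_\ell$: it is $n_L+\one_{z_L}$ if $\ell=L$, and the row sums of $\widetilde B_{\ell+1}$ otherwise. Fix $R_L=r$. If $t_{\ell-1}=t_L$, then $\widetilde B_\ell=B_\ell+\one_{(z_{\ell-1},z'_\ell)}$ by definition.

Suppose $t_L<t_{\ell-1}$. Condition further on layers $\ell,\ldots,L$ of all $m$ episodes, which fixes $\widetilde B_{\ell+1},\ldots,\widetilde B_L$. For $y\in\cY_\ell$ let $I_y=\{j<t_{\ell-1}:Y_{j,\ell}=y\}$. Consider permuting the \emph{pasts} $(Y_{j,0},\ldots,Y_{j,\ell-1})$ within each $I_y$, leaving the later layers in place.

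Given only the later layers, the pasts are independent. By the Markov property, the law of the $j$-th past depends only on $Y_{j,\ell}$. These permutations therefore preserve the joint law of the pasts. They also preserve the event $R_L=r$:
\begin{itemize}
\item conditions $(a_i)$ and $(b_i)$ with $i<\ell$ are preserved by Lemma~\ref{lem:record};
\item condition $(a_\ell)$ is preserved because each past moves to an episode with the same node in layer $\ell$;
\item all remaining conditions involve only layers $\ell,\ldots,L$.
\end{itemize}
So under the full conditioning, the sequences $(Y_{j,\ell-1})_{j\in I_y}$ are independent uniform arrangements with counts $B_\ell(\cdot,y)$. The set $I_y\cap\{1,\ldots,t_L\}$ is fixed and has $\widetilde n_\ell(y)$ elements. The columns $\widetilde B_\ell(\cdot,y)$ are therefore independent with laws $\MHG(B_\ell(\cdot,y),\widetilde n_\ell(y))$. These laws depend only on the variables in the statement, so the additional conditioning can be removed.
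\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
By Lemmas~\ref{lem:forward} and~\ref{lem:backward} and the chain rule, the algorithm generates the true law of $(R_L,\widetilde B_L,\ldots,\widetilde B_1)$. Its output thus has the law of $G_{\tau\wedge m}$. A multinomial or multivariate hypergeometric vector takes at most one scalar draw per category. Every edge lies in one row and one column of one table, and every node takes part in at most one call to $\textsc{Stop}$. This gives the operation counts.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

The set $\cU$ is upward closed and does not contain $0$. If $G_j\notin\cU$, then no earlier prefix lies in $\cU$. So for every exit pair $(x,\omega)$,
\begin{equation}\label{eq:target}
\PP\bigl(G_{(\tau\wedge m)-1}=x,\ \omega_{\tau\wedge m}=\omega\bigr)=\rho(x)\PP(\omega),
\end{equation}
and these probabilities sum to one. Write $\dev(x)=\max_{i\in\cI}\bigl|x(i)-|x|\mu(i)\bigr|$.

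\begin{lemma}[Reference flows]\label{lem:ray}
There are explicit flows $0=\Phi(0)\le\Phi(1)\le\cdots$ satisfying~\eqref{eq:ray}.
\end{lemma}

\begin{proof}
The vector $\mu$ satisfies conservation. Any nonzero nonnegative vector satisfying conservation is positive along some path. Subtracting the largest possible multiple of that path sets a new coordinate to zero. After at most $D$ subtractions we obtain $\mu=\sum_r\lambda_rf_{\gamma_r}$ with $\lambda_r>0$. Take $\Phi(j)=\sum_r\lfloor j\lambda_r\rfloor f_{\gamma_r}$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Every exit pair $(x,\omega)$ satisfies
\[
-\frac{\dev(x)+2D}{p}\le|x|-t\le\frac{\dev(x)}p.
\]
\end{lemma}

\begin{proof}
Since $\Phi(t)\in\cU$ and $x\notin\cU$, some $i$ has $x(i)<\Phi(t)(i)\le t\mu(i)$. Then $(|x|-t)\mu(i)<\dev(x)$, which gives the upper bound.

Since $x+f_\omega\in\cU$ and $\Phi(t-1)\notin\cU$, some $i$ has $x(i)+1>\Phi(t-1)(i)\ge(t-1)\mu(i)-D$. Then $(t-|x|)\mu(i)<\dev(x)+D+2$. As $D\ge2$, this gives the lower bound.
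\end{proof}

\begin{lemma}[Adding one episode]\label{lem:smooth}
If a flow $z$ satisfies $\|z-t\mu\|_\infty\le\Delta$, then for every path $\omega$,
\[
\ln\frac{\rho(z)}{\rho(z+f_\omega)}\le\frac{L(4\Delta+2)}{tp}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:rho}, the ratio is the product over the $L$ edges $(y,y')$ of $\omega$ of the factors
\[
F=\frac{z(y,y')+1}{(z(y)+1)\kappa(y,y')}.
\]
It suffices to show $F\le1+(4\Delta+2)/(tp)$. We use $\mu(y,y')=\mu(y)\kappa(y,y')$.

If $z(y)\ge t\mu(y)/2$, the denominator is at least $tp/2$, and the numerator exceeds the denominator by at most $2\Delta+1$. This gives the bound. If $z(y)<t\mu(y)/2$, then $\mu(y)<2\Delta/t$. Since $z(y,y')\le z(y)$, we get $F\le1/\kappa(y,y')=\mu(y)/\mu(y,y')\le2\Delta/(tp)$.
\end{proof}

\begin{lemma}[Envelope]\label{lem:envelope}
Let $(x,\omega)$ be an exit pair, let $0\le k<\delta$, and put $x'=x+kf_\omega$ and $j=|x'|$. Then $\rho(x)\le\Gamma\delta\,q(j)\Lambda(x')\rho(x')$.
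\end{lemma}

\begin{proof}
Put $u=\dev(x)/\sigma$. By~\eqref{eq:param} we have $t\le\sigma^2$, $D\le\sigma$, $1/p\le\sigma$, and $k<p^2t/(32L\sigma)\le\sigma$. Lemma~\ref{lem:local} then gives
\begin{equation}\label{eq:three}
\bigl||x|-t\bigr|\le\frac{(u+2)\sigma}p,\qquad
|j-t|\le\frac{(u+3)\sigma}p,\qquad
j\le t+\frac{u\sigma}p+\sigma\le(u+2)\sigma^2.
\end{equation}
For $0\le k'\le k$,
\[
\|x+k'f_\omega-t\mu\|_\infty\le\dev(x)+\bigl||x|-t\bigr|+k\le(2u+3)\sigma/p.
\]
Applying Lemma~\ref{lem:smooth} $k$ times yields
\begin{equation}\label{eq:e1}
\ln\frac{\rho(x)}{\rho(x')}\le\frac{kL(8u+14)\sigma}{tp^2}\le\frac u4+\frac12.
\end{equation}
Next, $\tanh a\ge a/2$ for $0\le a\le1$, so~\eqref{eq:three} gives
\begin{equation}\label{eq:e2}
q(j)\ge\frac p{8\sigma}\,e^{-(u+3)/2}.
\end{equation}
Finally, Hoeffding's lemma for a $[0,1]$-valued variable gives $\psi_{i,\varepsilon}\le\exp\bigl(\varepsilon\mu(i)/\sigma+1/(8\sigma^2)\bigr)$. Also $\dev(x')\ge\dev(x)-k\ge(u-1)\sigma$, because $\|f_\omega-\mu\|_\infty\le1$. Keep only a term of $\Lambda(x')$ with $\varepsilon(x'(i)-j\mu(i))=\dev(x')$. By~\eqref{eq:three},
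\begin{equation}\label{eq:e3}
\Lambda(x')\ge\frac1{2D}\exp\Bigl(\frac{\dev(x')}\sigma-\frac j{8\sigma^2}\Bigr)\ge\frac1{2D}\,e^{7u/8-5/4}.
\end{equation}
Combining~\eqref{eq:e1}--\eqref{eq:e3},
\[
\frac{\rho(x)}{q(j)\Lambda(x')\rho(x')}\le\frac{16D\sigma}p\,e^{13/4-u/8}\le\frac{420D\sigma}p=\Gamma\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The vector $x'-kf_\omega$ is a flow exactly when it is nonnegative. By monotonicity at most one $k$ gives an exit pair, and one search finds it. Lemma~\ref{lem:envelope} shows that $\alpha\le1$.

The likelihood ratio of $j$ tilted episodes with flow $x'$ is $e^{\varepsilon x'(i)/\sigma}\psi_{i,\varepsilon}^{-j}$. A trial therefore proposes $(x',\omega)$ with probability $\PP(\omega)q(|x'|)\Lambda(x')\rho(x')$. A given exit pair $(x,\omega)$ arises from exactly the $\delta$ proposals $x'=x+kf_\omega$ with $0\le k<\delta$. The probability that the trial accepts this pair is thus
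\[
\sum_{k=0}^{\delta-1}\frac{\PP(\omega)\rho(x)}{\Gamma\delta}=\frac{\rho(x)\PP(\omega)}\Gamma.
\]
By~\eqref{eq:target}, a trial succeeds with probability exactly $1/\Gamma$, and its output then has the required law.

It remains to bound $\Gamma$. If $\sigma=\sqrt t$, then $\sigma/\delta\le32L/p^2$. Otherwise $\sigma/\delta\le D/p\le(2L+1)/p^2$, because $Dp\le\sum_i\mu(i)=2L+1$. In both cases $\Gamma\le13440\,LD/p^3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

We regard parallel edges as distinct. A random trail can be generated by ordering the outgoing edges of each vertex uniformly and independently, and using them in that order.

\begin{lemma}[Parallel edges]\label{lem:parallel}
Given the table $U$ and the final vertex of a random trail, the sets of used edges from $u$ to $w$ are uniform subsets of size $U(u,w)$, independently over pairs $(u,w)$.
\end{lemma}

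\begin{proof}
Permuting the edges within each parallel class preserves the law of the trail, the table $U$, and the final vertex. These permutations act transitively on the families of subsets of the given sizes.
\end{proof}

\begin{lemma}[A vertex where the trail cannot end]\label{lem:pivot}
If $|V|\ge2$, some vertex $v$ satisfies $\operatorname{indeg}(v)+\ind\{v=x\}\le\operatorname{outdeg}(v)$. A trail from $x$ never halts at such a vertex.
\end{lemma}

\begin{proof}
The integers $\operatorname{indeg}(v)+\ind\{v=x\}-\operatorname{outdeg}(v)$ sum to $1$ over at least two vertices, so they are not all positive. To halt at $v$, a trail must arrive there $\operatorname{outdeg}(v)+1$ times, counting the start as an arrival. The inequality rules this out.
\end{proof}

\begin{lemma}[Elimination]\label{lem:splice}
Suppose $v$ is not the starting vertex, has no loops, and satisfies $\operatorname{indeg}(v)\le\operatorname{outdeg}(v)$. Choose a uniform injection $\phi$ from its incoming edges to its outgoing edges. Replace each pair $(e,\phi(e))$ by a shortcut from the tail of $e$ to the head of $\phi(e)$, and delete $v$. Run a random trail in the new graph and expand the shortcuts it uses. The result is a random trail in the original graph.
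\end{lemma}

\begin{proof}
Write $d_u$ for the outdegree of $u$, and $(d)_r=d(d-1)\cdots(d-r+1)$. Fix a possible complete trail $\gamma$ in the original graph, and let $r_u$ be its number of departures from $u$. Its probability is $\prod_u1/(d_u)_{r_u}$.

By Lemma~\ref{lem:pivot}, $\gamma$ does not end at $v$. So it pairs $r_v$ distinct incoming edges of $v$ with distinct outgoing edges. The construction produces $\gamma$ exactly when $\phi$ contains these pairs and the new trail is the contraction of $\gamma$. The first event has probability $1/(d_v)_{r_v}$. Every $u\ne v$ keeps its outdegree. Hence, for any such $\phi$, the contraction is a complete trail and has probability $\prod_{u\ne v}1/(d_u)_{r_u}$. The two laws thus agree on every $\gamma$.
\end{proof}

\begin{lemma}[Sampling a trail]\label{lem:trail}
Algorithm~\ref{alg:trail} samples the table of used edges and the final vertex of a random trail, at cost $O(|V|^3)$.
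\end{lemma}

\begin{proof}
We induct on $|V|$. With one vertex, all edges are used. Otherwise Lemma~\ref{lem:pivot} provides $v$.

First delete the $\lambda$ loops at $v$. This preserves the degree inequality, and erasing these loops from the trail leaves a random trail in the smaller graph. If $x=v$, then $d\ge1$ and the first edge is uniform among the $d$ exits. Line 4 draws and deletes that edge, and the rest is a random trail from $x'\ne v$. The hypotheses of Lemma~\ref{lem:splice} now hold.

Line 5 samples the numbers $Q(u,w)$ of shortcuts created by the uniform injection, one tail vertex at a time. By induction, line 6 samples the used edges and the final vertex in the new graph. By Lemma~\ref{lem:parallel}, line 7 correctly divides the used edges into original edges and shortcuts. Line 8 expands the shortcuts and restores the first edge. By Lemma~\ref{lem:splice}, $y$ and all entries of $U$ other than $U(v,v)$ have the correct joint law.

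The trail takes $r$ non-loop exits from $v$ and does not end at $v$. The loops it uses are therefore those that precede the $r$-th non-loop edge in the order at $v$, and there are none if $r=0$. Generate that order by independent uniform marks. The trail without these loops depends on the marks at $v$ only through the relative order of the $d$ non-loop edges. That order is independent of their sorted marks and of the marks of the loops. The $r$-th sorted mark $\xi$ has law $\Bet(r,d-r+1)$, and $\Bin(\lambda,\xi)$ loops precede it. This is what lines 9 and 10 sample.

Each level of the recursion costs $O(|V|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Give each state $s$ an independent stack of i.i.d.\ cards $(a,s')$ with law $\pi(a\mid s)P(s'\mid s,a)$, where $\pi$ is the policy and $P$ is the kernel. Let the $k$-th departure from $s$ follow the $k$-th card of its stack. This generates the trajectory.

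Let $\theta_s\le b(s)$ be the least $k$ for which the first $k$ cards of stack $s$ reach a threshold on $s$, on some $(s,a)$, or on some $(s,a,s')$. Let $n_s$ count the first $\theta_s-1$ cards, and let $z_s$ be card number $\theta_s$. View a card as a layered chain $o,\,a,\,(a,s')$ and take $m=b(s)$. By Lemma~\ref{lem:forward}, the forward sweep samples $(n_s,z_s)$ at cost $O(SA)$. By Lemma~\ref{lem:record}, given these pairs, the first $\theta_s-1$ cards of each stack are in uniform order, independently over $s$.

Make each of these cards an edge from $s$ to $s'$, so that $W(s,s')=\sum_an_s(a,s')$. Distinguish identical cards by independent uniform labelings. The order of the outgoing edges at each state is then uniform.

A threshold is first reached when some card number $\theta_s$ is first used. The first $\tau-1$ transitions therefore form a complete random trail in $W$. If this trail ends at $y$, then $X_\tau=y$ and $(A_\tau,X_{\tau+1})=z_y$. Lemma~\ref{lem:trail} samples $(U,y)$ at cost $O(S^3)$. By Lemma~\ref{lem:parallel}, the action counts on the used edges from $s$ to $s'$ have law $\MHG(n_s(\cdot,s'),U(s,s'))$, independently over $(s,s')$. Drawing them determines $G_{\tau-1}$.

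Preparing the stacks and recovering the actions cost $O(S^2A)$ in total, or $O(S^2)$ for a deterministic policy.
\end{proof}

\end{document}
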